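\documentclass[sigconf,nonacm]{acmart}

\setcopyright{none}
\usepackage{amsmath}

\def\dq{\Delta Q}
\def\Prob{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\ed{($\epsilon$,$\delta$)}

\begin{document}

\title{A Coupling Proof for the Bounded Laplace Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The bounded Laplace mechanism keeps a noisy answer inside a valid range by redrawing the noise until the answer fits.
Redrawing costs privacy, and Holohan, Antonatos, Braghin and Mac Aonghusa found a noise scale that pays for it.
Their proof evaluates a normalisation constant and locates the worst case through two derivative calculations.
In this paper, we prove their theorem from one observation: when all query answers share the same sequence of noise draws, the lower endpoint of the range accepts the largest noise.
The proof evaluates no integral and uses neither derivatives nor convexity.
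We also give a short derivation of their method for calculating the noise scale.
\end{abstract}

\maketitle

\section{Introduction}\label{sc:intro}

Many statistics, such as counts and proportions, have a range that is known in advance.
The Laplace mechanism~\cite{DMNS06} makes such a statistic differentially private, but its output can leave the range.
The \emph{bounded} Laplace mechanism discards any such output and tries again.

The chance of a discard depends on the true answer, so the usual privacy analysis no longer applies.
Holohan, Antonatos, Braghin and Mac Aonghusa~\cite{HABM} gave a condition on the noise scale that restores {\ed}-differential privacy.
The work in their proof lies in showing that the privacy loss is greatest when one of the true answers is an endpoint of the range.
The reason for this can be seen by running the mechanism twice on the same draws.

\begin{example}
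Suppose the range is $[0,10]$, and compare the true answers $3$ and $0$.
The former accepts noise in $[-3,7]$, and the latter accepts noise in $[0,10]$.
Consider the first draw that either of them accepts.
If it is $2.6$, both take it.
If it is $-1.3$, only the answer $3$ takes it, and the endpoint waits for something larger.
If it is $8.5$, only the endpoint takes it, and the answer $3$ waits for something smaller.
In each case the endpoint receives at least as much noise.
\end{example}

In this paper we show that the privacy loss is controlled by the expectation of a non-decreasing function of the accepted noise.
The comparison in the example then gives the main theorem of~\cite{HABM}, for all $\epsilon$ and $\delta$ and with the same constant (see Section~\ref{sc:bounded}).
The proof is given there in full and relies on no outside result.

Section~\ref{sc:fixedpoint} and the Appendix, which the privacy proof does not use, recover the results of~\cite{HABM} on calculating the scale.

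\section{Preliminaries}

Our notation follows~\cite{HABM}.
A query $Q$ takes its values in $D=[l,u]$, where $l<u$ are finite.
Its sensitivity $\dq$ is the largest change in $Q$ caused by altering one record of the database.
Leaving aside constant queries, we have $0<\dq\le u-l$.

A mechanism assigns a random output $W_q$ to each true answer $q\in D$.
For $\epsilon\ge0$ and $0\le\delta\le1$, it is {\ed}-differentially private if
$$\Prob(W_q\in A)\le e^\epsilon\,\Prob(W_{q'}\in A)+\delta$$
for every measurable $A\subseteq\R$ and all $q,q'\in D$ with $|q-q'|\le\dq$.

We write $p(t)=\frac{1}{2b}e^{-|t|/b}$ for the Laplace density of scale $b>0$, and we take $\log 0=-\infty$.

\section{Bounded Laplace Mechanism}\label{sc:bounded}

\begin{definition}[Bounded Laplace Mechanism~\cite{HABM}]\label{df:blm}
For $q\in D$, the output $W_q$ takes values in $D$ and has density
$$f_{W_q}(x)=\frac{p(x-q)}{C_q},\qquad C_q=\int_D p(x-q)\,dx.$$
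We set $\Delta C(b)=C_{l+\dq}/C_l$.
\end{definition}

\textbf{Remark:}
This is the law produced by redrawing.
Take independent draws $X_1,X_2,\dots$ with density $p$, and let
$$N_q=\text{the first draw that lies in }[l-q,\,u-q].$$
Each draw is accepted with probability $C_q>0$.
Hence $N_q$ exists almost surely, and its density on $[l-q,u-q]$ is
$$\sum_{k\ge0}(1-C_q)^k\,p(t)=\frac{p(t)}{C_q}.$$
That is, $q+N_q$ is distributed as $W_q$.

\subsection{Preliminary Result}

We use the same sequence $X_1,X_2,\dots$ for every $q$.

\begin{lemma}\label{lm:order}
For each $q\in D$, we have $N_q\le N_l$.
\end{lemma}

\begin{proof}
Otherwise $0\le N_l<N_q\le u-q$, so both draws are acceptable to both $q$ and $l$.
Whichever came first would have been taken by both, giving $N_q=N_l$, a contradiction.
\end{proof}

\subsection{Main Result}

We can now prove Theorem~3.5 of~\cite{HABM}.

\begin{theorem}\label{th:main}
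Let $\epsilon\ge0$ and $0\le\delta\le1$.
The bounded Laplace mechanism is {\ed}-differentially private whenever
\begin{equation}\label{eq:main}
b\ge\frac{\dq}{\epsilon-\log\Delta C(b)-\log(1-\delta)},
\end{equation}
the denominator being positive.
Equivalently, it is so whenever $(1-\delta)K\le e^\epsilon$, where $K=e^{\dq/b}\,\Delta C(b)$.
\end{theorem}

\begin{proof}
Let $q,q'\in D$ and $z=|q'-q|\le\dq$.
The reflection $x\mapsto l+u-x$ carries the law of $W_q$ to that of $W_{l+u-q}$, so we may assume $q'=q+z$.
Define
$$w_z(t)=e^{z/b}\,\frac{p(t-z)}{p(t)}=
\begin{cases}
1, & t\le0,\\
e^{2t/b}, & 0\le t\le z,\\
e^{2z/b}, & t\ge z.
\end{cases}$$
This is at least $1$, and is non-decreasing in both $t$ and $z$.
Since $N_q$ has density $p/C_q$ on $[l-q,u-q]$,
$$\E\,w_z(N_q)=\frac{e^{z/b}}{C_q}\int_{l-q}^{u-q}p(t-z)\,dt=e^{z/b}\,\frac{C_{q+z}}{C_q}.$$
By Lemma~\ref{lm:order}, every $x\in D$ therefore satisfies
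\begin{equation}\label{eq:ratio}
\frac{f_{W_q}(x)}{f_{W_{q'}}(x)}=\frac{\E\,w_z(N_q)}{w_z(x-q)}\le\E\,w_{\dq}(N_l)=K.
\end{equation}
Hence, for any measurable $A$,
\begin{align*}
\Prob(W_q\in A)&\le(1-\delta)\,\Prob(W_q\in A)+\delta\\
&\le(1-\delta)K\,\Prob(W_{q'}\in A)+\delta\\
&\le e^\epsilon\,\Prob(W_{q'}\in A)+\delta.\qedhere
\end{align*}
\end{proof}

\textbf{Discussion:}
The constant $K$ cannot be lowered.
For $q=l$ and $z=\dq$, the ratio in (\ref{eq:ratio}) equals $K/w_{\dq}(x-l)$, which tends to $K$ as $x$ decreases to $l$.
Taking $A=[l,l+\xi]$ with $\xi\to0$ shows that, when $\delta=0$, the condition $K\le e^\epsilon$ is necessary as well as sufficient.
For $\delta>0$ the theorem asserts sufficiency only.

The sign of the denominator is left implicit in the statement in~\cite{HABM}, whose proof also arrives at the condition $(1-\delta)K\le e^\epsilon$.
It cannot be ignored.
If $\delta=0$ and $\epsilon<\log\Delta C(b)$, then the right-hand side of (\ref{eq:main}) is negative, yet $K>e^\epsilon$ and privacy fails.

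Because the value of $C_q$ is never needed, the proof also covers integer outputs.
If $l$, $u$ and $\dq$ are integers, $D=\{l,\dots,u\}$ and $p(t)\propto e^{-|t|/b}$ on $\mathbb{Z}$, it suffices to replace the integrals by sums.

\section{Calculating \lowercase{\texorpdfstring{$b$}{b}}}\label{sc:fixedpoint}

The scale appears on both sides of (\ref{eq:main}), and in~\cite{HABM} its least admissible value is found as a fixed point.
Let $\eta=\epsilon-\log(1-\delta)$, and assume $0<\eta<\infty$.
(If $\eta=\infty$, every scale is private; if $\eta=0$, none is.)
Put
$$f(b)=\frac{\dq}{\eta-\log\Delta C(b)},\qquad b_0=\frac{\dq}{\eta}.$$
We need one lemma, which is proved in Appendix~\ref{sc:a:dc}.

\begin{lemma}\label{lm:dc}
The function $\Delta C$ is continuous and non-increasing on $b>0$, and $1\le\Delta C(b)<e^{\dq/b}$.
Moreover, $\Delta C(b)=1$ if and only if $\dq=u-l$.
\end{lemma}

The next statement contains Theorems~4.4 and~4.5 of~\cite{HABM}.

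\begin{theorem}[Fixed Point]\label{th:fixed}
The function $f$ has exactly one positive fixed point $b^*$, and the hypothesis of Theorem~\ref{th:main} holds precisely when $b\ge b^*$.
We have $b_0\le b^*\le f(b_0)$ and $b^*<2b_0$, with $b^*=b_0$ if and only if $\dq=u-l$.
\end{theorem}

\begin{proof}
Regard $\log K=\dq/b+\log\Delta C(b)$ as a function of $b$.
The equation $f(b)=b$ says that $\log K=\eta$, and the hypothesis of Theorem~\ref{th:main} says that $\log K\le\eta$.
By Lemma~\ref{lm:dc}, $\log K$ is continuous and strictly decreasing, and
$$\frac{\dq}{b}\le\log K<\frac{2\dq}{b},$$
with equality on the left if and only if $\dq=u-l$.
So $\log K$ takes the value $\eta$ at exactly one point $b^*$.
This point satisfies $b_0\le b^*<2b_0$, with the stated case of equality.
Finally, $\log\Delta C(b^*)\le\log\Delta C(b_0)<\eta$, which gives $b^*=f(b^*)\le f(b_0)$.
\end{proof}

Thus $b^*$ can be computed by bisection on $[b_0,2b_0]$.

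\section{Related Work}\label{sc:related}

Theorems~\ref{th:main} and~\ref{th:fixed} are due to~\cite{HABM}, and the only earlier proof of Theorem~\ref{th:main} that we know of is the one given there.
It computes $C_q$ in closed form, differentiates $e^{z/b}C_{q+z}/C_q$ in $q$ and in $z$, and determines the sign of each derivative.
We keep its reduction by reflection.
Our passage from a density ratio to {\ed}-differential privacy is a rearrangement of the step that~\cite{HABM} adapts from~\cite[Example~5]{HLM15}.
Our contribution is to write $e^{z/b}C_{q+z}/C_q$ as an expectation and maximise it over $q$ and $z$ at once, by the single inequality in (\ref{eq:ratio}).

The statistical effects of bounding were studied in~\cite{Liu16}.
In~\cite{CSS}, renormalised Laplace noise was analysed for more general ranges, in some cases with a scale that depends on the true answer.
That analysis also starts from explicit normalisation constants.
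In~\cite{CH24}, the plan of~\cite{HABM} was carried over to Gaussian noise, and the worst case was again located by differentiation.

In~\cite{FSLC}, log-concavity of the normalisation constant was used to bound the R\'enyi divergence between bounded Gaussians.
The same idea can shorten the proof in~\cite{HABM}, since log-concavity of $C_q$ makes $C_{q+z}/C_q$ non-increasing in $q$.
That route must first establish log-concavity, from the closed form or from a theorem on convolutions, and must then treat $z$ by a separate estimate.
Lemma~\ref{lm:order} uses no property of the noise density beyond a positive chance of acceptance, and the dependence on $z$ is read off from $w_z$.

The probabilistic ingredients are classical.
Lemma~\ref{lm:order} is a pathwise form of the fact that a random variable conditioned on an interval increases stochastically with the endpoints of the interval.
The monotonicity of $w_z$ in $t$ is the monotone likelihood ratio property of the Laplace family.
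See~\cite[Chapter~1]{SS07} for these orderings.
Running several rejection samplers on one sequence of draws is familiar from correlated sampling~\cite{Hol07}.
Couplings are also an established tool in differential privacy~\cite{BGGHS}, where they relate the runs on two neighbouring databases.
Here the coupling instead relates an arbitrary answer to the worst-case answer.

\section{Conclusion}

We have proved the privacy theorem for the bounded Laplace mechanism from its description as a resampling procedure.
The worst-case density ratio is the mean of a non-decreasing function of the accepted noise, and on shared draws the endpoint accepts the largest noise.
These two facts replace the closed form and both derivative calculations of the original proof, with no loss in the bound.

\appendix

\section*{Appendix}
\setcounter{section}{1}

\subsection{Proof of Lemma~\ref{lm:dc}}\label{sc:a:dc}

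\begin{proof}
Put $s=e^{-\dq/b}$ and $r=e^{-(u-l-\dq)/b}$.
Integrating $p$ gives $2C_{l+\dq}=2-s-r$ and $2C_l=1-sr$, so
$$\Delta C(b)=1+\frac{(1-s)(1-r)}{1-sr},$$
which is continuous in $b$.
If $\dq=u-l$, then $r=1$ and $\Delta C(b)=1<1/s$ for every $b$.
Otherwise $s$ and $r$ lie in $(0,1)$ and increase with $b$, and
$$\frac{1}{\Delta C(b)-1}=\frac{1}{1-s}+\frac{r}{1-r}.$$
The right-hand side increases with $b$ and exceeds $1/(1-s)$.
Hence $\Delta C$ is decreasing, and $1<\Delta C(b)<2-s<1/s=e^{\dq/b}$.
\end{proof}

\end{document}
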